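\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand*{\qedb}{\hfill\ensuremath{\square}}
\newcommand{\algname}[1]{{\sf #1}\xspace}
\newcommand{\carma}{{\sf CARMA}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TV}{\mathrm{TV}}

\title{\carma: Tight Rates for Compressed Distributed\\ Convex Optimization from Low to High Accuracy}
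\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds $n$ machines need to minimize an average of $L$-smooth convex functions when their messages pass through independent unbiased compressors with variance parameter $\omega\ge1$. Let $K=LR^2/\epsilon$, where $R$ bounds the initial distance to a solution and $\epsilon$ is the target error. The rate of \algname{CANITA}~\citep{canita} has been improved in two incomparable ways: to $O\big((1+\frac{\omega}{\sqrt n})\sqrt K+\omega K^{1/3}\big)$ in~\citep{he2023}, and to a rate with additive term $\omega\log\frac1\epsilon$ but a larger leading term in~\citep{2direction}. We propose \carma, an accelerated method that uses one gradient and one compressed message per machine and round. If the initial gradient shifts have error $O(LR)$, it needs
\[
O\Big(\sqrt K+\omega\min\Big\{\tfrac Kn,\sqrt{\tfrac Kn}\Big\}+\omega\log\Big(1+\tfrac{K^2}{n}\Big)\Big)
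\]
rounds, and a larger initial error enters only the logarithm. This rate is never worse than the earlier ones and can be polynomially better than all of them. We prove a matching lower bound for zero-respecting methods, which determines their worst-case complexity up to an absolute constant. In particular, $\Omega(\omega\log(1+\min\{K^2/n,n\}))$ rounds are necessary for \emph{every} method, even with exact initial shifts and unlimited local computation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a model is trained on data spread over many devices, the time spent uploading vectors to a server can far exceed the time spent computing them. The standard formulation of such a training task is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where only machine $i$ has access to $f_i$. We consider smooth convex functions without strong convexity, assume that $f$ has a minimizer $x^*$, and measure accuracy as follows.

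\begin{definition}
An $\epsilon$-solution of \eqref{eq:prob} is a random point $\widehat x$ with $\E[f(\widehat x)]-f(x^*)\le\epsilon$.
\end{definition}

\subsection{Methods with compressed communication}

A machine can shorten its messages by sending a random, unbiased approximation of each vector, as in \algname{QSGD}~\citep{qsgd}. The resulting variance is at most $\omega$ times the squared norm of the input. Local gradients need not vanish at $x^*$, so compressing them directly leaves persistent noise. \algname{DIANA}~\citep{diana,diana2} removes this noise by compressing the difference between the gradient and a learned \emph{shift}. For convex problems it takes a number of rounds proportional to $1/\epsilon$~\citep{khaled}.

\subsection{Methods with compression and acceleration}

Without compression, Nesterov's method~\citep{nesterov} needs $O(\sqrt K)$ rounds, where $K=LR^2/\epsilon$. Momentum was combined with shifted compression in \algname{ADIANA}~\citep{adiana} for strongly convex problems. Li and Richt\'arik~\citep{canita}, building on \algname{ANITA}~\citep{anita}, obtained the first such result for general convex problems with their method \algname{CANITA}.

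Each of the two terms in the rate of \algname{CANITA} has since been improved; see Table~\ref{tab:rates}. He, Huang and Yuan~\citep{he2023} reduced the leading term to $(1+\omega/\sqrt n)\sqrt K$ by a new analysis of \algname{ADIANA}, and kept the additive term $\omega K^{1/3}$. Tyurin and Richt\'arik~\citep{2direction} made the additive term logarithmic with \algname{2Direction}, and kept the leading term of \algname{CANITA}. More recent work treats other settings, such as bidirectional compression with local training~\citep{bicolor} and stochastic gradients~\citep{iosub}.

\subsection{How many rounds does compression cost?}

He, Huang and Yuan also proved a lower bound for linear-span methods. They observe that it matches their upper bound in the high-accuracy regime $K\gtrsim\big((1+\omega)/(1+\omega/\sqrt n)\big)^6$. For $\omega=\sqrt n$ this means $K\gtrsim n^3$. Moreover, every earlier accelerated rate in Table~\ref{tab:rates} is at least $\omega$ however large $n$ is, although the compression noise averages out as $n$ grows. This leads to the question that we answer.

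\begin{quote}\em
Up to an absolute constant, how many rounds are necessary and sufficient, as a function of the accuracy, the compression level, the number of machines and the quality of the initial shifts?
\end{quote}

\begin{table}[t]
\centering
\caption{Rounds needed for an $\epsilon$-solution in the general convex case, with $K=LR^2/\epsilon$ and $\omega\ge1$. Here $H$ is the mean squared error of the initial shifts (Assumption~\ref{asp:init}). The dependence of earlier upper bounds on $H$ is suppressed. The rate of \algname{CANITA} includes the correction $\omega/\sqrt n$ from~\citep{he2023}, which matters only if $\omega>n$. \algname{2Direction} is specialized to an uncompressed downlink and one smoothness constant.}
\label{tab:rates}
\small
\renewcommand{\arraystretch}{1.9}
\vspace{1mm}
\begin{tabular}{|c|c|c|}
\hline
\bf Result & \bf Communication rounds & \bf Remark\\ \hline
\algname{DIANA}~\citep{khaled} & $O\big((1+\frac{\omega^2}{n+\omega})K\big)$ & not accelerated\\ \hline
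\algname{CANITA}~\citep{canita} & $O\big((1+\frac{\omega^{3/4}}{n^{1/4}}+\frac{\omega}{\sqrt n})\sqrt K+\omega K^{1/3}\big)$ & \\ \hline
\algname{2Direction}~\citep{2direction} & $O\big((1+\frac{\omega^{3/4}}{n^{1/4}}+\frac{\omega}{\sqrt n})\sqrt K+\omega\log\frac1\epsilon\big)$ & \\ \hline
\algname{ADIANA}~\citep{he2023} & $O\big((1+\frac{\omega}{\sqrt n})\sqrt K+\omega K^{1/3}\big)$ & \\ \hline
Lower bound~\citep{he2023} & $\widetilde\Omega\big((1+\frac{\omega}{\sqrt n})\sqrt K+\omega\log\frac1\epsilon\big)$ & $H$ unrestricted\\ \hline\hline
\bf Theorems~\ref{thm:detail} and~\ref{thm:lower} & $\Theta\big(\sqrt K+\omega\min\{\frac Kn,\sqrt{\frac Kn}\}+\omega\log(1+\frac{K^2}{n})\big)$ & $0\le H\le L^2R^2$\\ \hline
\bf Theorems~\ref{thm:detail} and~\ref{thm:lower} & $\Theta\big((1+\frac{\omega}{\sqrt n})\sqrt K+\omega\log K\big)$ & $H=nL^2R^2$\\ \hline
\end{tabular}
\end{table}

\section{Summary of Contributions}
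\label{sec:contrib}

We introduce \carma (Compressed Acceleration with a Running-Mean Anchor, Algorithm~\ref{alg:carma}) and analyze it in the setting of~\citep{canita}. We also allow the smoothness constant $L_f$ of $f$ to be smaller than the constant $L$ of the functions $f_i$; one may always take $L_f=L$. Our results are stated in terms of
\begin{equation}\label{eq:KPQ}
\sigma^2:=LL_fR^2+H,\qquad K:=\frac{L_fR^2}{\epsilon},\qquad P:=\frac{LR^2}{n\epsilon},\qquad Q:=\frac{\sigma^2R^2}{n\epsilon^2}.
\end{equation}

\subsection{A faster rate and a matching lower bound}

For $\omega\ge1$ and $K\ge1$, \carma finds an $\epsilon$-solution in
\begin{equation}\label{eq:rate}
O\Big(\sqrt K+\omega\min\{P,\sqrt P\}+\omega\log(1+Q)\Big)
\end{equation}
rounds (Theorem~\ref{thm:detail}). If $n\ge2$, $K\ge1024$ and $H\le n^2L^2R^2$, no zero-respecting method has a better worst-case guarantee, up to an absolute constant (Theorem~\ref{thm:lower}).

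For the rest of this section let $L_f=L$. When $H\le L^2R^2$, the optimal number of rounds is therefore of order
\begin{equation}\label{eq:regimes}
\sqrt K+\omega\cdot
\begin{cases}
K^2/n, & K\le\sqrt n,\\
\log(2K^2/n), & \sqrt n\le K\le n,\\
\log n+\sqrt{K/n}, & K\ge n.
\end{cases}
\end{equation}
For example, take $K=n$ and $\omega=\sqrt n$. The bounds of \algname{CANITA} and \algname{ADIANA} are of order $n^{5/6}$, that of \algname{2Direction} is of order $n^{5/8}$, and ours is $\sqrt n\log n$.

The improvement goes beyond combining the best terms of the earlier rates. That combination would be $(1+\omega/\sqrt n)\sqrt K+\omega\log K$, the expression in the lower bound of~\citep{he2023}. For $K=\omega=n^{2/5}$ it is of order $n^{2/5}\log n$, whereas \eqref{eq:regimes} is of order $n^{1/5}$. There is no contradiction, because the problem class of~\citep{he2023} does not restrict $H$. Their expression is what \eqref{eq:rate} becomes at $H=nL^2R^2$.

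\subsection{When compression is free}

Let $H\le L^2R^2$. By \eqref{eq:regimes}, the uncompressed rate $O(\sqrt K)$ is attainable \emph{at all accuracies} if and only if $\omega=O(n^{1/4})$. Sufficiency follows from $\log(1+K^2/n)=O(\sqrt K/n^{1/4})$, and necessity from the choice $K=1024\sqrt n$. Once $K\ge n\log^2n$, even $\omega=\sqrt n$ is free. The best earlier bound gives this only for $K\gtrsim n^3$.

\subsection{Proof techniques}

The upper bound rests on a tracking inequality for the shifts of \algname{DIANA} (Lemma~\ref{lem:track}). It bounds the compression noise by a geometrically weighted average of Bregman divergences between the past query points and the current one. Momentum toward the equally weighted mean of the past query points cancels this average. What is left is a single scalar condition on the stepsizes.

The logarithmic lower bound uses a compressor that erases most messages. After $T$ rounds, a fraction of roughly $e^{-T/\omega}$ of the machines has never been heard. We construct functions on $\R^2$ whose gradients at $x^0$ reveal nothing, and for which these machines decide on which side of a line the minimizers lie.

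\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. Norms are Euclidean and logarithms are natural. The symbols $O$, $\Omega$ and $\Theta$ in our results hide absolute constants only.

\subsection{Assumptions about the compression operators}

\begin{definition}[Compression operator]\label{def:comp}
An $\omega$-compression operator is a random map $\cC:\R^d\to\R^d$ such that, for every $x\in\R^d$,
\begin{equation}\label{eq:comp}
\E[\cC(x)]=x,\qquad \E\ns{\cC(x)-x}\le\omega\ns{x}.
\end{equation}
\end{definition}

Throughout, machine $i$ uses an $\omega$-compression operator $\cC_i^t$ in round $t$. As in the analyses of~\citep{canita,he2023,2direction}, these operators are independent across machines and rounds.

\paragraph{Example 1 (Random sparsification).} Keeping $k$ uniformly chosen coordinates and multiplying them by $d/k$ satisfies \eqref{eq:comp} with $\omega=d/k-1$.

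\paragraph{Example 2 (Erasure).} Let $\cC(x)=(1+\omega)x$ with probability $1/(1+\omega)$, and $\cC(x)=0$ otherwise. This satisfies \eqref{eq:comp} with equality. It models a machine that is available only in a random subset of the rounds.

\subsection{Assumptions about the functions}

\begin{assumption}\label{asp:smooth}
Each $f_i$ is convex and has an $L$-Lipschitz gradient. The gradient of $f$ is $L_f$-Lipschitz, where $0<L/n\le L_f\le L$.
\end{assumption}

The range of $L_f$ is no restriction: $f$ is always $L$-smooth, and by convexity each $f_i$ is $nL_f$-smooth. We use the standard consequence~\citep[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\ns{\nabla f_i(x)-\nabla f_i(y)}\le2L\big(f_i(x)-f_i(y)-\inner{\nabla f_i(y)}{x-y}\big).
\end{equation}

The next assumption only names two initial quantities.

\begin{assumption}\label{asp:init}
The initial point $x^0$ and the initial shifts $h_1^0,\dots,h_n^0$, which are known to the server, satisfy $\|x^0-x^*\|\le R$ with $R>0$, and $\frac1n\sum_{i=1}^n\ns{\nabla f_i(x^0)-h_i^0}\le H$.
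\end{assumption}

The choice $h_i^0=0$ requires no communication. One uncompressed round at the start gives $H=0$.

\section{The \carma Algorithm}
\label{sec:alg}

\begin{algorithm}[t]
\caption{Compressed Acceleration with a Running-Mean Anchor (\carma)}
\label{alg:carma}
\begin{algorithmic}[1]
\REQUIRE $x^0$, shifts $h_1^0,\dots,h_n^0$, horizon $T$, weights $a_t>0$ and $b_t,c_t\ge0$, stepsizes $\eta_t>0$
\STATE Set $\alpha=\frac1{1+\omega}$, \ $\tau=\frac\alpha2$, \ $z^0=w^0=x^0$, \ $h^0=\frac1n\sum_ih_i^0$
\FOR{$t=0,1,\dots,T-1$}
\STATE The server broadcasts $y^t=\dfrac{a_tx^t+b_tz^t+c_tw^t}{a_t+b_t+c_t}$ \label{line:y}
\STATE Machine $i$ sends $\Delta_i^t=\cC_i^t(\nabla f_i(y^t)-h_i^t)$ and sets $h_i^{t+1}=h_i^t+\alpha\Delta_i^t$ \label{line:h}
\STATE The server forms $g^t=h^t+\frac1n\sum_i\Delta_i^t$ and $h^{t+1}=h^t+\frac\alpha n\sum_i\Delta_i^t$
\STATE $x^{t+1}=x^t-a_tg^t$
\STATE $z^{t+1}=y^t-\eta_tg^t$
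\STATE $w^{t+1}=(1-\tau)w^t+\tau y^t$ \label{line:w}
\ENDFOR
\RETURN $z^T$
\end{algorithmic}
\end{algorithm}

\subsection{\carma: description of the method}

The machines in Algorithm~\ref{alg:carma} do exactly what they do in \algname{DIANA} (Line~\ref{line:h}). All the acceleration happens on the server, which keeps a long-step sequence $x^t$, a short-step sequence $z^t$, and an \emph{anchor} $w^t$.

The shift $h_i^t$ is a noisy running mean of past local gradients, with a memory of about $1+\omega$ rounds. The anchor is a running mean of the points at which those gradients were computed, with twice that memory (Line~\ref{line:w}). Pulling the query point toward the anchor (Line~\ref{line:y}) compensates for the staleness of the shifts.

\subsection{\carma vs existing methods}

\begin{itemize}
\item The three-point combination in Line~\ref{line:y} is the negative momentum of \algname{Katyusha}~\citep{katyusha}, which \algname{ADIANA} also uses. \algname{CANITA} combines two points.
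\item In \algname{ADIANA}, \algname{CANITA} and \algname{2Direction}, the anchor is a snapshot refreshed at random times, and the shifts learn the gradients at the snapshot through a second compressed vector in each round. \carma has no snapshot and no second vector. The closest idea we know is in \algname{SSNM}~\citep{ssnm}, which accelerates \algname{SAGA} by momentum toward a sampled point from its table of past points.
\item Our weights first grow geometrically and then polynomially. Such warm-up phases appear in \algname{Varag}~\citep{varag} and \algname{2Direction}. Switching phases at half of the horizon resembles the schedule of Stich~\citep{stich}, and we tune the overall scale as in Lan's accelerated stochastic method~\citep{lan}. For $T\le1+\omega$, our bound has the form of Lan's rate with noise variance $\omega\sigma^2/n$.
\end{itemize}

\section{Convergence Results for the \carma Algorithm}

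From now on $\tau=\frac1{2(1+\omega)}$, as in Algorithm~\ref{alg:carma}, and
\[
F(x):=f(x)-f(x^*),\qquad \nu:=\frac{8\omega L}{n}.
\]

\subsection{Generic convergence result}
\label{sec:generic}

The first theorem derives all parameters from the sequence $\{a_t\}$. It is proved in Appendix~\ref{app:generic}.

\begin{theorem}\label{thm:generic}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:init} hold. Given $T\ge1$ and $a_0,\dots,a_{T-1}>0$, define for $0\le t\le T$
\begin{equation}\label{eq:AWb}
A_t:=\sum_{s=0}^{t-1}a_s,\qquad W_t:=\nu\sum_{s=t}^{T-1}(1-\tau)^{s-t}a_s^2,\qquad b_t:=A_t+4W_0-W_t.
\end{equation}
Suppose that
\begin{equation}\label{eq:cond}
L_fa_t^2\le b_{t+1}\qquad\text{for }0\le t<T.
\end{equation}
Then Algorithm~\ref{alg:carma} with $c_t=\nu a_t^2$ and $\eta_t=a_t^2/b_{t+1}$ satisfies
\begin{equation}\label{eq:generic}
\E[F(z^T)]\le\frac1{A_T}\Big(\frac{R^2}2+\frac{2\sigma^2}{L}W_0\Big).
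\end{equation}
\end{theorem}

The quantity $A_T$ counts all steps in full, while $W_0$ discounts late steps geometrically. It therefore pays to start with small steps.

\subsection{Detailed convergence result}
\label{sec:detail}

For a horizon $T\ge1$ and a scale $\gamma>0$, let
\begin{equation}\label{eq:schedule}
q_j:=\min\big\{1,e^{\tau(j-T/2)/8}\big\},\qquad r_t:=\sum_{j=1}^tq_j,\qquad a_t:=\gamma\,(r_{t+1}^2-r_t^2).
\end{equation}
Let $\chi_T=1$ if $T>2(1+\omega)$ and $\chi_T=0$ otherwise, and put
\[
\bar\gamma:=\Big(8L_f+4096\,\chi_T\,\frac{\omega(1+\omega)L}{n}\Big)^{-1}.
\]

\begin{theorem}\label{thm:detail}
Let Assumptions~\ref{asp:smooth} and~\ref{asp:init} hold, and let $\omega\ge0$. If $0<\gamma\le\bar\gamma$, the weights \eqref{eq:schedule} satisfy \eqref{eq:cond}, and Algorithm~\ref{alg:carma} with the parameters of Theorem~\ref{thm:generic} satisfies
\begin{equation}\label{eq:anygamma}
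\E[F(z^T)]\le\frac{2R^2}{\gamma T^2}+384\,\gamma\,\frac{\omega\sigma^2T}{n}\,e^{-\frac{T}{8(1+\omega)}}.
\end{equation}
For $\gamma=\min\Big\{\bar\gamma,\ \frac R\sigma\sqrt{\frac{n}{192\,\omega T^3}}\;e^{\frac{T}{16(1+\omega)}}\Big\}$, read as $\gamma=\bar\gamma$ if $\omega=0$, this gives
\begin{equation}\label{eq:tuned}
\E[F(z^T)]\le\frac{16L_fR^2}{T^2}+8192\,\chi_T\,\frac{\omega(1+\omega)LR^2}{nT^2}+56\,\sigma R\sqrt{\frac{\omega}{nT}}\;e^{-\frac{T}{16(1+\omega)}}.
\end{equation}
Consequently, with $K,P,Q$ as in \eqref{eq:KPQ}, the output is an $\epsilon$-solution for every horizon $T\ge T_\epsilon$, where
\begin{equation}\label{eq:Teps}
T_\epsilon=O\Big(1+\sqrt K+(1+\omega)\min\{P,\sqrt P\}+(1+\omega)\log(1+Q)\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:detail}. The tuned scale depends on $R$ and $H$ only through $\sigma/R$, which equals $\sqrt{LL_f}$ when $H=0$. If this ratio is unknown, one may take $\gamma=(8L_f+4096\,\omega(1+\omega)L/n)^{-1}$. With $u=T/(8(1+\omega))$, the last term of \eqref{eq:anygamma} is then at most $\frac{\sigma^2}{L}ue^{-u}\le\frac{\sigma^2}{L}e^{-u/2}$. Hence
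\[
O\Big(1+\sqrt K+(1+\omega)\sqrt P+(1+\omega)\log\Big(1+K+\frac{H}{L\epsilon}\Big)\Big)
\]
rounds suffice with stepsizes that use neither $R$ nor $H$.

\subsection{Matching lower bound}
\label{sec:lower}

An \emph{instance} consists of a dimension $d$, functions $f_i$ and shifts $h_i^0$ that satisfy Assumptions~\ref{asp:smooth} and~\ref{asp:init} with $x^0=0$.

\begin{definition}[Methods]\label{def:method}
In a $T$-round method, all parties know $n,\omega,L,L_f,R,H,\epsilon$ and the initial shifts, and may share a random seed that is independent of the compressors. In each round the server broadcasts arbitrary information. Each machine $i$ then computes one vector from $f_i$ and everything it has seen, and the server receives the image of this vector under $\cC_i^t$. There is no other communication. After $T$ rounds the server outputs a point.

The method is \emph{zero-respecting} if each machine evaluates one gradient per round, and every vector formed by a party (query point, message, broadcast or output) is supported on coordinates that are nonzero in an initial shift, in a vector it has received, or in a gradient it has evaluated.
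\end{definition}

Linear-span methods with one gradient per round, including \carma, are zero-respecting. A method that uses two gradients and two messages per iteration is covered by counting each iteration as two rounds.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\omega>0$, $L/n\le L_f\le L$, $H\ge0$ and $K\ge1024$. Suppose that a $T$-round method, run with independent erasure compressors (Example~2), returns an $\epsilon$-solution on every instance.
\begin{enumerate}
\item[(i)] Without any further restriction on the method, $T=\Omega\big(\omega\log(1+\min\{Q,\,nL_f/L\})\big)$.
\item[(ii)] If the method is zero-respecting and $H\le n^2L^2R^2$, then
\[
T=\Omega\Big(\sqrt K+\omega\min\{P,\sqrt P\}+\omega\log(1+Q)\Big).
\]
\end{enumerate}
\end{theorem}

For $\omega\ge1$, part (ii) matches \eqref{eq:Teps}. The proof is in Appendix~\ref{app:lower}. The terms $\sqrt K$ and $\omega\sqrt P$ are due in essence to Nesterov~\citep{nesterov} and to He, Huang and Yuan~\citep{he2023}. We reprove them because we need them with $H=0$ and with two smoothness constants. The new part is the term $\omega\log(1+Q)$, and in particular its presence when $H=0$. It contrasts with finite-sum minimization, where the method chooses which components to query and the additive cost is only $O(\log\log n)$ passes over the data~\citep{vrada}.

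\section{Conclusion}

\carma improves the rates of \algname{CANITA} and its successors for general convex problems, and its round complexity is optimal up to an absolute constant in the setting of Theorem~\ref{thm:lower}(ii) with $\omega\ge1$. Our results are theoretical. We have not optimized the constants, and our schedule, unlike that of \algname{CANITA}, depends on the horizon. The lower bound is a worst case over compressors, so a method designed for one particular compressor may do better. We leave open whether part (ii) extends to arbitrary randomized first-order methods, and what the exact complexity is when $H>n^2L^2R^2$.

\begin{thebibliography}{99}
\small
\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In \emph{NIPS}, 2017.
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{Journal of Machine Learning Research}, 18(221):1--51, 2018.
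\bibitem{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NIPS}, 2015.
\bibitem{bicolor} L.~Condat, A.~Maranjyan, and P.~Richt\'arik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
\bibitem{he2023} Y.~He, X.~Huang, and K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? In \emph{NeurIPS}, 2023. arXiv:2305.16297.
\bibitem{diana2} S.~Horv\'ath, D.~Kovalev, K.~Mishchenko, S.~Stich, and P.~Richt\'arik. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115, 2019.
\bibitem{huang} X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In \emph{NeurIPS}, 2022.
\bibitem{iosub} R.~Iosub and K.~Y.~Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.
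\bibitem{khaled} A.~Khaled, O.~Sebbouh, N.~Loizou, R.~M.~Gower, and P.~Richt\'arik. Unified analysis of stochastic gradient methods for composite convex and smooth optimization. arXiv:2006.11573, 2020.
\bibitem{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133:365--397, 2012.
\bibitem{varag} G.~Lan, Z.~Li, and Y.~Zhou. A unified variance-reduced accelerated gradient method for convex optimization. In \emph{NeurIPS}, 2019.
\bibitem{anita} Z.~Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.
\bibitem{adiana} Z.~Li, D.~Kovalev, X.~Qian, and P.~Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. In \emph{ICML}, 2020.
\bibitem{canita} Z.~Li and P.~Richt\'arik. CANITA: Faster rates for distributed convex optimization with communication compression. In \emph{NeurIPS}, 2021. arXiv:2107.09461.
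\bibitem{diana} K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{vrada} C.~Song, Y.~Jiang, and Y.~Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. In \emph{NeurIPS}, 2020.
\bibitem{stich} S.~U.~Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\bibitem{2direction} A.~Tyurin and P.~Richt\'arik. 2Direction: Theoretically faster distributed training with bidirectional communication compression. In \emph{NeurIPS}, 2023. arXiv:2305.12379.
\bibitem{yang} S.~Yang, D.-Y.~Li, and L.~Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.
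\bibitem{ssnm} K.~Zhou et al. Direct acceleration of SAGA using sampled negative momentum. In \emph{AISTATS}, 2019. arXiv:1806.11048.
\end{thebibliography}

\newpage
\appendix

\section{Proof for Theorem~\ref{thm:generic} in Section~\ref{sec:generic}}
\label{app:generic}

We state three lemmas and deduce the theorem from them. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Three lemmas}

We work under the hypotheses of Theorem~\ref{thm:generic}. The algorithm is well defined, since $b_0=3W_0\ge0$ and $b_{t+1}>0$ by \eqref{eq:cond}. Let $\E_t$ denote expectation conditional on the compressors of rounds $0,\dots,t-1$. These determine $x^t,y^t,z^t,w^t$ and all $h_i^t$. By induction all iterates have finite second moments, so every expectation below is finite. Since $h^t=\frac1n\sum_ih_i^t$, we have $\E_t[g^t]=\nabla f(y^t)$.

Put $y^{-1}:=x^0$ and define the weights
\[
\lambda_{t,-1}:=(1-\tau)^t,\qquad\lambda_{t,s}:=\tau(1-\tau)^{t-1-s}\quad(0\le s<t).
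\]
Sums $\sum_s\lambda_{t,s}$ always run over $-1\le s<t$. These weights add up to one, and Line~\ref{line:w} gives $w^t=\sum_s\lambda_{t,s}y^s$. Define
\begin{align}
\bar F^t&:=\sum_s\lambda_{t,s}F(y^s),\qquad D^t:=\tfrac12\ns{x^t-x^*},\qquad S^t:=\E_t\ns{g^t-\nabla f(y^t)},\notag\\
Y^t&:=\bar F^t-F(y^t)-\inner{\nabla f(y^t)}{w^t-y^t}
=\sum_s\lambda_{t,s}\big(f(y^s)-f(y^t)-\inner{\nabla f(y^t)}{y^s-y^t}\big).\label{eq:Y}
\end{align}
Our potential function is
\[
\Phi^t:=b_tF(z^t)+W_t\bar F^t+D^t.
\]
In one round it increases by a noise term and decreases by a multiple of $Y^t$.

\begin{lemma}\label{lem:step}
For $0\le t<T$, we have $\E_t[\Phi^{t+1}]\le\Phi^t-c_tY^t+a_t^2S^t$.
\end{lemma}

The next lemma is the tracking inequality. It uses nothing about $y^t$ except that it is determined before round $t$.

\begin{lemma}\label{lem:track}
For $i\in[n]$ and $0\le t<T$,
\[
\E\ns{\nabla f_i(y^t)-h_i^t}\le4\,\E\sum_s\lambda_{t,s}\ns{\nabla f_i(y^s)-\nabla f_i(y^t)}+\frac43(1-\tau)^t\ns{\nabla f_i(x^0)-h_i^0}.
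\]
\end{lemma}

It implies that $Y^t$ also controls the noise.

\begin{lemma}\label{lem:var}
For $0\le t<T$, we have $\E[S^t]\le\nu\big(\E[Y^t]+(1-\tau)^t\frac{H}{6L}\big)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:generic}}

Since $c_t=\nu a_t^2$, the terms with $Y^t$ in Lemmas~\ref{lem:step} and~\ref{lem:var} cancel, and
\[
\E[\Phi^{t+1}]\le\E[\Phi^t]+\nu a_t^2(1-\tau)^t\frac H{6L}.
\]
Summing over $t$ gives $\E[\Phi^T]\le\Phi^0+W_0H/(6L)$. We have $b_0+W_0=4W_0$ and $F(z^0)=\bar F^0=F(x^0)\le L_fR^2/2$. Hence
\[
\E[\Phi^T]\le\frac{R^2}2+2W_0L_fR^2+\frac{W_0H}{6L}\le\frac{R^2}2+\frac{2\sigma^2}LW_0.
\]
Finally, $W_T=0$ and $b_T\ge A_T$, so $\Phi^T\ge A_TF(z^T)$. \qedb

\section{Proof for Theorem~\ref{thm:detail} in Section~\ref{sec:detail}}
\label{app:detail}

The sequence $q_j$ is nondecreasing, lies in $(0,1]$, and satisfies $q_{l+j}\le e^{\tau j/8}q_l$ for $j\ge0$. By \eqref{eq:schedule},
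\begin{equation}\label{eq:abound}
A_t=\gamma r_t^2,\qquad a_t=\gamma q_{t+1}(r_t+r_{t+1})\le2\gamma q_{t+1}r_{t+1},\qquad a_t^2\le4\gamma A_{t+1}.
\end{equation}

\paragraph{Verifying condition \eqref{eq:cond}.}
Since $\gamma\le1/(8L_f)$, we have $L_fa_t^2\le A_{t+1}/2$. So it suffices to show $b_t\ge A_t/2$ for $1\le t\le T$.

If $t\le1/\tau$, then $(1-\tau)^t\ge(1-\tau)^{1/\tau}\ge1/4$, because $\tau\le1/2$. Thus $W_0\ge(1-\tau)^tW_t\ge W_t/4$, and $b_t\ge A_t$.

If $t>1/\tau=2(1+\omega)$, then $\chi_T=1$, and therefore $256\,\nu\gamma\le\tau$. As $q$ is nondecreasing, the mean of its first $t+j$ terms is at most the mean of the last $t$ of them:
\[
\frac{r_{t+j}}{t+j}\le\frac1t\sum_{l=1}^tq_{l+j}\le e^{\tau j/8}\,\frac{r_t}t.
\]
Using $j/t\le\tau j$ and $(1+u)^2\le4e^{u/2}$ for $u\ge0$, we get
\[
A_{t+j}\le(1+\tau j)^2e^{\tau j/4}A_t\le4e^{3\tau j/4}A_t.
\]
Together with \eqref{eq:abound} and $(1-\tau)^{j-1}\le2e^{-\tau j}$, this yields
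\[
W_t\le4\nu\gamma\sum_{j=1}^{T-t}(1-\tau)^{j-1}A_{t+j}\le32\nu\gamma A_t\sum_{j\ge1}e^{-\tau j/4}\le\frac{128\,\nu\gamma}{\tau}A_t\le\frac{A_t}2.
\]
Hence $b_t\ge A_t/2$ in this case too.

\paragraph{The error bounds.}
At least $T/2$ indices $j\in[T]$ satisfy $j\ge T/2$, and $q_j=1$ for these. So $A_T\ge\gamma T^2/4$. Next, $r_{t+1}\le Tq_{t+1}$ for $t<T$, so \eqref{eq:abound} gives
\[
a_t^2\le4\gamma^2T^2q_{t+1}^4\le4\gamma^2T^2e^{\tau(t+1)/2}e^{-\tau T/4}.
\]
Since $(1-\tau)^te^{\tau(t+1)/2}\le e^{\tau/2}\le3/2$, it follows that $W_0\le6\nu\gamma^2T^3e^{-\tau T/4}$. Substituting both estimates into \eqref{eq:generic} proves \eqref{eq:anygamma}.

Write the right side of \eqref{eq:anygamma} as $X/\gamma+Z\gamma$. The tuned scale is $\gamma=\min\{\bar\gamma,\sqrt{X/Z}\}$, for which $X/\gamma+Z\gamma\le X/\bar\gamma+2\sqrt{XZ}$. This proves \eqref{eq:tuned}, because $2\sqrt{768}<56$.

\paragraph{The number of rounds.}
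We make each term of \eqref{eq:tuned} at most $\epsilon/3$.
\begin{itemize}
\item For the first term, $T\ge7\sqrt K$ suffices.
\item By the definition of $\chi_T$, the second term never exceeds $2048P\epsilon$. So there is no requirement if $P\le1/6144$. Otherwise $T\ge157(1+\omega)\sqrt P$ suffices, and in that case $\sqrt P\le79\min\{P,\sqrt P\}$.
\item Let $u=T/(8(1+\omega))$. The third term is at most $\epsilon/3$ if $Te^u\ge168^2\omega Q$, and this holds if $ue^u\ge3528\,Q$. Since $ue^u\ge e^u-1$, it suffices that $T\ge8(1+\omega)\log(1+3528\,Q)$.
\end{itemize}
As $\log(1+CQ)\le C\log(1+Q)$ for $C\ge1$, these requirements give \eqref{eq:Teps}. \qedb

\section{Proof for Theorem~\ref{thm:lower} in Section~\ref{sec:lower}}
\label{app:lower}

We again state three lemmas, which are proved in Appendix~\ref{app:lemmas}. Random loss of transmitted information has been used in lower bounds for compression before~\citep{huang,he2023,yang}. The reduction from optimization to testing a sign is classical~\citep{ny}.

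\subsection{Three more lemmas}

The first lemma says that the server needs many rounds to find a narrow majority among the machines.

\begin{lemma}\label{lem:test}
Let $N\ge0$ and $k\ge1$ be integers with $m:=2N+k\le n$. Draw $\xi\in\{\pm1\}$ uniformly, and then draw $\zeta\in\{\pm1\}^m$ uniformly subject to $\sum_i\zeta_i=\xi k$. Suppose that $f_i$ is determined by $\zeta_i$ for $i\le m$, and that the other functions and all initial shifts are fixed. If erasure compressors with $\omega>0$ are used and
\[
T\le\omega\log\Big(1+\frac{N+1}{4k^2}\Big),
\]
then any guess of $\xi$ that the server makes after $T$ rounds is wrong with probability at least $1/4$.
\end{lemma}

The second lemma encodes this majority in a convex problem. Put
\[
M_0:=\frac{nL_f}L\in[1,n],\qquad Q_0:=KP,\qquad Q_1:=\frac{HR^2}{n\epsilon^2}.
\]
Then $K=M_0P$, $Q_0=M_0P^2$ and $Q=Q_0+Q_1$.

\begin{lemma}\label{lem:log}
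Under the hypotheses of Theorem~\ref{thm:lower}, with no restriction on the method:
\begin{enumerate}
\item[(a)] $T=\Omega(\omega\log(1+\min\{M_0,Q_0\}))$;
\item[(b)] if $Q_1\ge Q_0$, then $T=\Omega(\omega\log(1+\min\{n,Q_1\}))$.
\end{enumerate}
\end{lemma}

The third lemma uses Nesterov's chain function~\citep{nesterov}, divided between machines as in~\citep{arjevani,he2023}.

\begin{lemma}\label{lem:chain}
Under the hypotheses of Theorem~\ref{thm:lower}, a zero-respecting method has $T\ge\sqrt K/8$. If $P\ge512$, it also has $T\ge(1+\omega)\sqrt P/23$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Part (i) follows from Lemma~\ref{lem:log}, since $\max\{Q_0,Q_1\}\ge Q/2$ and $M_0\le n$.

For part (ii), Lemma~\ref{lem:chain} gives the term $\sqrt K$. We next show
\begin{equation}\label{eq:Pterm}
T=\Omega\big(\omega\min\{P,\sqrt P\}\big).
\end{equation}
For $P\ge512$ this is Lemma~\ref{lem:chain}. For $P<512$ we have $\min\{M_0,Q_0\}\ge P/512$, so Lemma~\ref{lem:log}(a) gives $T=\Omega(\omega P)$.

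Since $\log(1+P^2)\le4\min\{P,\sqrt P\}$, the bound \eqref{eq:Pterm} implies $T=\Omega(\omega\log(1+P^2))$. We have $Q_0=M_0P^2$, and $H\le n^2L^2R^2$ gives $Q_1\le n^3P^2$. Therefore
\[
1+Q_0\le(1+\min\{M_0,Q_0\})(1+P^2),\qquad 1+Q_1\le(1+\min\{n,Q_1\})^3(1+P^2).
\]
Take logarithms, and apply Lemma~\ref{lem:log}(a) if $Q_0>Q_1$ and Lemma~\ref{lem:log}(b) otherwise. This gives $T=\Omega(\omega\log(1+\max\{Q_0,Q_1\}))=\Omega(\omega\log(1+Q))$. Averaging the three lower bounds finishes the proof. \qedb

\section{Proofs for the Lemmas in Appendices~\ref{app:generic} and~\ref{app:lower}}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\nabla:=\nabla f(y^t)$. Convexity and the definition of $Y^t$ give
\begin{align*}
F(y^t)&\le\inner{\nabla}{x^t-x^*}+\inner{\nabla}{y^t-x^t},\\
F(y^t)&\le F(z^t)+\inner{\nabla}{y^t-z^t},\\
F(y^t)&=\bar F^t-Y^t+\inner{\nabla}{y^t-w^t}.
\end{align*}
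Multiply these by $a_t$, $b_t$ and $c_t$ and add them. The last inner products cancel by Line~\ref{line:y}, so
\begin{equation}\label{eq:three}
(a_t+b_t+c_t)F(y^t)\le a_t\inner{\nabla}{x^t-x^*}+b_tF(z^t)+c_t\bar F^t-c_tY^t.
\end{equation}
By \eqref{eq:AWb}, $W_t=c_t+(1-\tau)W_{t+1}$ and $b_{t+1}+W_{t+1}=a_t+b_t+W_t$. Hence
\begin{equation}\label{eq:mass}
b_{t+1}+\tau W_{t+1}=a_t+b_t+c_t.
\end{equation}
We have $\E_t[g^t]=\nabla$ and $\E_t\ns{g^t}=\ns\nabla+S^t$. The three parts of $\Phi^{t+1}$ therefore satisfy
\begin{align*}
b_{t+1}\E_t[F(z^{t+1})]&\le b_{t+1}F(y^t)-a_t^2\ns\nabla+\frac{a_t^2}2\big(\ns\nabla+S^t\big),\\
W_{t+1}\bar F^{t+1}&=(W_t-c_t)\bar F^t+\tau W_{t+1}F(y^t),\\
\E_t[D^{t+1}]&=D^t-a_t\inner{\nabla}{x^t-x^*}+\frac{a_t^2}2\big(\ns\nabla+S^t\big).
\end{align*}
The first line uses $L_f$-smoothness, $b_{t+1}\eta_t=a_t^2$, and $L_f\eta_t\le1$, which is \eqref{eq:cond}. The second uses $\bar F^{t+1}=(1-\tau)\bar F^t+\tau F(y^t)$. Adding the three lines and using \eqref{eq:mass}, we obtain
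\[
\E_t[\Phi^{t+1}]\le(a_t+b_t+c_t)F(y^t)-a_t\inner{\nabla}{x^t-x^*}+(W_t-c_t)\bar F^t+D^t+a_t^2S^t.
\]
The lemma now follows from \eqref{eq:three}. \qedb

\subsection{Proof of Lemma~\ref{lem:track}}

Fix $i$ and write $u^s:=\nabla f_i(y^s)$. Introduce the running mean and variance of these vectors, and two deviations from the mean:
\[
\bar u^t:=\sum_s\lambda_{t,s}u^s,\qquad V^t:=\sum_s\lambda_{t,s}\ns{u^s-\bar u^t},\qquad\delta^t:=u^t-\bar u^t,\qquad e^t:=h_i^t-\bar u^t.
\]
For every vector $v$,
\begin{equation}\label{eq:biasvar}
\sum_s\lambda_{t,s}\ns{u^s-v}=V^t+\ns{\bar u^t-v}.
\end{equation}
We have $\bar u^{t+1}=\bar u^t+\tau\delta^t$. So \eqref{eq:biasvar} with $v=\bar u^{t+1}$ gives
\begin{equation}\label{eq:Vrec}
V^{t+1}=(1-\tau)\big(V^t+\tau^2\ns{\delta^t}\big)+\tau(1-\tau)^2\ns{\delta^t}=(1-\tau)V^t+\tau(1-\tau)\ns{\delta^t}.
\end{equation}

Under $\E_t$, the vector $h_i^{t+1}$ has mean $(1-\alpha)h_i^t+\alpha u^t$. Its variance is at most $\alpha^2\omega\ns{u^t-h_i^t}=\alpha(1-\alpha)\ns{u^t-h_i^t}$. For any $v$ determined before round $t$, this gives the usual \algname{DIANA} inequality~\citep{diana,diana2}:
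\begin{align*}
\E_t\ns{h_i^{t+1}-v}&\le\ns{(1-\alpha)(h_i^t-v)+\alpha(u^t-v)}+\alpha(1-\alpha)\ns{u^t-h_i^t}\\
&=(1-\alpha)\ns{h_i^t-v}+\alpha\ns{u^t-v}.
\end{align*}
We may take $v=\bar u^{t+1}$, since it depends only on $y^{-1},\dots,y^t$. Then $h_i^t-v=e^t-\tau\delta^t$ and $u^t-v=(1-\tau)\delta^t$. Convexity of the squared norm gives $\ns{e^t-\tau\delta^t}\le\frac1{1-\tau}\ns{e^t}+\tau\ns{\delta^t}$. As $\alpha=2\tau$ and $1-\alpha\le(1-\tau)^2$,
\[
\E_t\ns{e^{t+1}}\le(1-\tau)\ns{e^t}+3\tau(1-\tau)^2\ns{\delta^t}.
\]
Subtracting three times \eqref{eq:Vrec}, we find
\[
\E_t\big[\ns{e^{t+1}}-3V^{t+1}\big]\le(1-\tau)\big(\ns{e^t}-3V^t\big).
\]
Since $V^0=0$, induction gives $\E\ns{e^t}\le3\E[V^t]+(1-\tau)^t\ns{e^0}$, where $e^0=h_i^0-\nabla f_i(x^0)$. By Young's inequality,
\[
\E\ns{u^t-h_i^t}=\E\ns{\delta^t-e^t}\le4\E\ns{\delta^t}+\tfrac43\E\ns{e^t}\le4\E\big[\ns{\delta^t}+V^t\big]+\tfrac43(1-\tau)^t\ns{e^0}.
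\]
Identity \eqref{eq:biasvar} with $v=u^t$ completes the proof. \qedb

\subsection{Proof of Lemma~\ref{lem:var}}

Under $\E_t$, the compression errors of the machines are independent and centered. So \eqref{eq:comp} gives
\[
S^t\le\frac\omega{n^2}\sum_{i=1}^n\ns{\nabla f_i(y^t)-h_i^t}.
\]
By \eqref{eq:coco} and \eqref{eq:Y}, we have $\frac1n\sum_i\sum_s\lambda_{t,s}\ns{\nabla f_i(y^s)-\nabla f_i(y^t)}\le2LY^t$. Averaging Lemma~\ref{lem:track} over $i$ thus yields
\[
\E[S^t]\le\frac\omega n\Big(8L\,\E[Y^t]+\frac43(1-\tau)^tH\Big),
\]
which is the claim. \qedb

\subsection{Proof of Lemma~\ref{lem:test}}

The case $T=0$ is trivial, so let $T\ge1$. Fix the seed of the method. Let $\cE$ be the erasure pattern of all machines in all $T$ rounds; it is independent of $(\xi,\zeta)$. Let $\cI\subseteq[m]$ be the set of machines in $[m]$ with at least one message that is not erased. Each $i\in[m]$ lies in $\cI$ independently with probability $p=1-(\frac\omega{1+\omega})^T$, and
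\begin{equation}\label{eq:odds}
\frac p{1-p}=\Big(1+\frac1\omega\Big)^T-1\le e^{T/\omega}-1\le\frac{N+1}{4k^2}.
\end{equation}
The machines in $[m]\setminus\cI$ deliver only zeros. By induction over the rounds, everything the server sees is therefore a function of $\mathcal O:=(\cE,(\zeta_i)_{i\in\cI})$.

Let $U_+$ and $U_-$ count the signs $+1$ and $-1$ in $(\zeta_i)_{i\in\cI}$. Given $\xi$, the vector $\zeta$ is exchangeable. So the conditional probability of a value of $\mathcal O$ is the probability of its erasure pattern times a function of $(\xi,U_+,U_-)$. It follows that the total variation distance between the two conditional laws of $\mathcal O$ equals that between the two conditional laws of $(U_+,U_-)$. The latter are $\Bin(N+k,p)\otimes\Bin(N,p)$ and $\Bin(N,p)\otimes\Bin(N+k,p)$. By the triangle inequality, the distance is at most
\[
2\sum_{j=N}^{N+k-1}\TV\big(\Bin(j,p),\Bin(j+1,p)\big).
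\]
The density of $\Bin(j,p)$ with respect to $\Bin(j+1,p)$ at the point $l$ is $\frac{j+1-l}{(j+1)(1-p)}$. Under $\Bin(j+1,p)$ it has mean $1$ and variance $\frac p{(j+1)(1-p)}$. By the Cauchy--Schwarz inequality and \eqref{eq:odds}, each summand is at most
\[
\frac12\sqrt{\frac p{(N+1)(1-p)}}\le\frac1{4k}.
\]
The distance is thus at most $1/2$, and every guess errs with probability at least $\frac12(1-\frac12)=\frac14$. \qedb

\subsection{Proof of Lemma~\ref{lem:log}}

\paragraph{Parameters.}
Let $\rho:=R/4$ and $\delta:=16\epsilon/R$, so that $\delta\rho=4\epsilon$. Define
\[
(M,G):=(M_0,\,L\rho/4)\ \text{ in case (a)},\qquad(M,G):=(n,\,\sqrt H)\ \text{ in case (b)},\qquad\kappa:=\frac{n\delta}G.
\]
In case (a), $\kappa=256/P=256M/K$ and $M/\kappa^2=Q_0/2^{16}$. In case (b), $Q_1\ge Q_0$ gives $H\ge LL_fR^2\ge L_f^2R^2$. Hence $\kappa\le16M/K$, and $M/\kappa^2=Q_1/2^8$. Since $K\ge1024$, we have $\kappa\le M/4$ in both cases.

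Let $k:=\lceil\kappa\rceil$. Either $k=1\le M$, or $k\le2\kappa\le M/2$. Let $N:=\lfloor(M-k)/2\rfloor\ge0$ and $m:=2N+k\le M\le n$. Then $N+1\ge\max\{1,(M-k)/2\}\ge M/4$, and so
\begin{equation}\label{eq:Nk}
\frac{N+1}{4k^2}\ge\frac{M}{16\max\{1,4\kappa^2\}}\ge\frac1{64}\min\Big\{M,\frac M{\kappa^2}\Big\}.
\end{equation}
Finally, put $\beta:=n\delta/k\le G$.

\paragraph{The instances.}
Let $d=2$, draw $(\xi,\zeta)$ as in Lemma~\ref{lem:test}, and let $\psi(v):=\frac{L_f}4(|v|-\rho)_+^2$. For $i>m$ set $f_i(x)=\psi(x_2)$ and $h_i^0=0$. For $i\le m$ set
\begin{align*}
\text{(a)}\quad&f_i(x)=\psi(x_2)+\beta\zeta_ix_2+\frac L8\Big(\frac{4\beta}L-x_1-\zeta_ix_2\Big)_+^2,&&h_i^0=(-\beta,0);\\
\text{(b)}\quad&f_i(x)=\psi(x_2)+\beta\zeta_ix_2,&&h_i^0=0.
\end{align*}
All these functions are convex. The function $\psi$ is $(L_f/2)$-smooth, and the last term in (a) is $(L/2)$-smooth. So each $f_i$ is $L$-smooth. The function $f$ is $L_f$-smooth; in case (a) this uses $m/n\le L_f/L$.

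The shifts do not depend on $(\xi,\zeta)$. In case (a),
\[
\nabla f_i(0)=(0,\beta\zeta_i)-\beta(1,\zeta_i)=h_i^0\qquad(i\le m),
\]
so all shifts are exact. In case (b), their mean squared error is at most $\beta^2\le H$.

Since $\frac\beta n\sum_i\zeta_i=\xi\delta$, in both cases
\[
f(x)\ge\psi(x_2)+\xi\delta x_2,\qquad\text{with equality if }x_1\ge\rho+|x_2|.
\]
In case (a), the statement on equality uses $4\beta/L\le\rho$. The right side is minimized at $x_2^*=-\xi(\rho+2\delta/L_f)$, with value $-\delta\rho-\delta^2/L_f<-4\epsilon$. We have $2\delta/L_f=32R/K\le\rho$, so $|x_2^*|\le2\rho$. Thus $x^*=(3\rho,x_2^*)$ minimizes $f$, and $\|x^*\|\le\sqrt{13}\,\rho\le R$. Every realization is therefore an instance, with $f(x^*)<-4\epsilon$.

\paragraph{Reduction to testing.}
Given the output $\widehat x$, guess $\xi=+1$ if $\widehat x_2<0$, and $\xi=-1$ otherwise. If the guess is wrong, then $\xi\widehat x_2\ge0$. In that case $f(\widehat x)\ge0$, and the error exceeds $4\epsilon$. The expected error is at most $\epsilon$ on every instance, so the guess is wrong with probability less than $1/4$. Lemma~\ref{lem:test} and \eqref{eq:Nk} now give
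\[
T>\omega\log\Big(1+\frac1{64}\min\Big\{M,\frac M{\kappa^2}\Big\}\Big).
\]
Both claims follow from the values of $M/\kappa^2$ above and from $\log(1+cu)\ge c\log(1+u)$ for $0\le c\le1$ and $u\ge0$. \qedb

\subsection{Proof of Lemma~\ref{lem:chain}}

For an integer $J\ge1$ let $d=2J+1$. For $x\in\R^d$ use the conventions $x_0:=R/\sqrt{J+1}$ and $x_{d+1}:=0$, and define
\[
\ell_j(x):=\tfrac18(x_j-x_{j+1})^2\quad(0\le j\le d),\qquad\phi:=\sum_{j=0}^d\ell_j.
\]
The function $\phi$ is convex and $1$-smooth. Its minimizer is $x_j^*=x_0(1-\frac j{d+1})$. It satisfies $\ns{x^*}\le x_0^2(d+1)/3\le R^2$ and $\phi(x^*)=x_0^2/(16(J+1))$. If $x$ is supported on $[J]$, the Cauchy--Schwarz inequality gives $\phi(x)\ge x_0^2/(8(J+1))$. For such $x$,
\begin{equation}\label{eq:gap}
\phi(x)-\phi(x^*)\ge\frac{R^2}{16(J+1)^2}.
\end{equation}
If $x$ is supported on $[j]$ with $j\ge1$, then $\nabla\ell_l(x)$ is supported on $[j]$ for $l\ne j$, and on $[j+1]$ for $l=j$. In both instances below we take $h_i^0=\nabla f_i(0)$, which is supported on $[1]$.

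\paragraph{First bound.}
Take $J=T+1$ and $f_i=L_f\phi$ for all $i$. After $t$ rounds, all vectors are supported on $[t+1]$. So \eqref{eq:gap} gives $(T+2)^2\ge K/16$. Since $K\ge1024$, we get $T\ge\sqrt K/4-2\ge\sqrt K/8$.

\paragraph{Second bound.}
Take $J=1+\lfloor2T/(1+\omega)\rfloor$ and
\[
f_1=L\sum_{j\text{ odd}}\ell_j,\qquad f_2=L\sum_{j\text{ even}}\ell_j,\qquad f_i=0\quad(i>2).
\]
Each $f_i$ is convex and $L$-smooth, and $f=\frac Ln\phi$ is $L_f$-smooth. Call machine $1$ the owner of the odd integers, and machine $2$ the owner of the even ones. Let $j_0=1$. Let $j_{t+1}=j_t+1$ if the message of the owner of $j_t$ is not erased in round $t$, and $j_{t+1}=j_t$ otherwise.

We claim that at the start of round $t$ the vectors known to the owner of $j_t$ are supported on $[j_t+1]$, and those known to all other parties are supported on $[j_t]$. This holds for $t=0$. The broadcast and the gradient evaluations of round $t$ preserve these supports, because the owner of $j_t$ does not hold $\ell_{j_t+1}$ and no other machine holds $\ell_{j_t}$. The server can acquire coordinate $j_t+1$ only if the owner's message is not erased, and then $j_{t+1}=j_t+1$. This proves the claim by induction.

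The output is therefore supported on $[j_T]$. We have $\E[j_T-1]=T/(1+\omega)$, so Markov's inequality gives $j_T\le J$ with probability at least $1/2$. By \eqref{eq:gap},
\[
\epsilon\ge\frac{LR^2}{32\,n(J+1)^2},\qquad\text{and hence}\qquad\frac{2T}{1+\omega}+2\ge\sqrt{\frac P{32}}.
\]
For $P\ge512$ the last right side is at least $4$. Thus $T\ge\frac{1+\omega}4\sqrt{P/32}\ge(1+\omega)\sqrt P/23$. \qedb

\end{document}
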